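# Approximating the Privacy/Utility Frontier to Any Ratio, with Matching Time Lower Bounds under Gap-ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data provider who holds a whitelisted inference $X$ and a blacklisted inference $Y$ wants to release a message $M$ for which both $H(X|M)$ and $I(M;Y)$ are small. Johnson, Zhao and Chakraborty [1] computed the Pareto frontier of these two penalties using exponentially many candidate messages, and left the problem's complexity and scalability open. Exact optimization has since been shown to be NP-hard.**

**We give a deterministic polynomial-time approximation scheme for the entire frontier. Given an explicit rational distribution on finite alphabets and a leakage budget, of total length $n$, it meets the budget exactly and brings $H(X|M)$ within a factor $1+\epsilon$ of optimal, in time $n^{O(e^{1/\epsilon})}$. There is an additive error of $2^{-n}$, which is absent under perfect privacy. Assuming the Gap Exponential Time Hypothesis (Gap-ETH), $e^{1/\epsilon}$ cannot be replaced by $e^{c/\epsilon}$ for any $c<1$. Under the same hypothesis we determine the corresponding optimal constant for $I(M;Y)+\beta H(X|M)$, at every fixed rational weight $\beta\in(0,1)$. For the privacy funnel, in which the provider does not see $Y$, we give an approximation scheme for this weighted penalty at every fixed weight, and show that Gap-ETH excludes a scheme under perfect privacy.**

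## I. Introduction

Sensor data shared for one purpose usually supports other inferences as well. A user may want an application to recognize her physical activity from a motion trace without learning what she typed. She must then choose a randomized message that conveys as much as possible about the first inference and as little as possible about the second.

Chakraborty et al. [2] modeled the two inferences as functions $X=f(D)$ and $Y=g(D)$ of the data $D$. A message incurs a utility penalty $\delta_U=H(X|M)/H(X)$ and a privacy penalty $\delta_P=I(M;Y)/H(Y)$. Johnson, Zhao and Chakraborty [1] computed Pareto-optimal tradeoffs by convex optimization over a message set whose size is exponential in the number of values of $Y$. They expected the problem to be NP-hard, and suggested merging messages as a possible route to scalability.

NP-hardness was recently established [3], so the remaining question is how closely an efficient algorithm can approach the frontier. We show that every approximation ratio above 1 is achievable in polynomial time, and we determine how the degree of the polynomial must grow.

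**Contributions.** Let $n$ be the input length, and define
$$\mathcal L_\beta=I(M;Y)+\beta H(X|M),\qquad \Gamma_\beta=\frac{1-\beta}{\beta}\ln\frac1{1-\beta}\quad(0<\beta<1).$$
Theorems 1 and 2 give the following results. The lower bounds hold for every sufficiently small fixed $\epsilon$, with $\beta$ a fixed rational.

| Objective | Time for ratio $1+\epsilon$ | Impossible under Gap-ETH |
|---|---|---|
| $H(X\mid M)$, perfect privacy | $n^{O(e^{1/\epsilon})}$ | time $n^{e^{c/\epsilon}}$, $c<1$ |
| $H(X\mid M)$, leakage budget given as input | the same, with additive error $2^{-n}$ | the same |
| $\mathcal L_\beta$ | $n^{O(e^{\Gamma_\beta/\epsilon}+\epsilon^{-2})}$ | time $n^{e^{c/\epsilon}}$, $c<\Gamma_\beta$ |
| $\mathcal L_\beta$, privacy funnel | $n^{O(e^{1/(\beta\epsilon)})}$ | time $n^{e^{c/\epsilon}}$, $c<\Gamma_\beta$ |
| $H(X\mid M)$, privacy funnel with perfect privacy | no scheme | ratio $1.1$ in polynomial time |

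The ratios refer to the penalties, and so apply to $\delta_U$ and to weighted sums of $\delta_P$ and $\delta_U$. We claim no ratio for the complementary quantity $I(M;X)$.

The algorithm carries out the merging suggested in [1]. It groups messages according to the few values of $X$ that they make likely, solves a convex program over the groups, and then rebuilds messages within each group.

**Related work.** Coban, Shkel and Telatar [3] proved that it is NP-complete to decide whether perfect privacy is compatible with $H(X|M)=I(X;Y)$. Bruno and Vaccaro [4] proved NP-hardness of the information bottleneck and of the privacy funnel [5], with inverse-polynomial additive gaps.

The perfect privacy optimum is the quantity bounded by the strong functional representation lemma [6], [7], and it measures the cost of one-shot channel simulation. Hill et al. [8] showed that rejection sampling comes within one nat of it. Zamani et al. [9] gave bounds for positive leakage. An additive guarantee of this kind gives a ratio near 1 only when the optimum is large, and to our knowledge no approximation scheme was known even for perfect privacy. Wang [10] gave an additive scheme for minimum-entropy coupling, where the objective is $H(M)$; it also treats large probabilities by enumeration. A tight one-nat threshold is known for minimum-entropy set cover [11].

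Our first rounding procedure extends those of [8] and of Kleinberg and Tardos [12]. The second uses independent rounding under a convex cost, as in [13]. The lower bound builds on Feige's coverage gadget [14] and the agreement tests of Dinur and Manurangsi [15], [16]. Abboud et al. [17] used [16] to obtain an $n^{2^{\Omega(1/\epsilon)}}$ bound for a ranking problem.

These covering results do not apply directly. A mechanism must reproduce the given distribution, so it needs a whole distribution of good covers, with marginals that the reduction must specify without knowing any solution. We obtain this from secret sharing, in the spirit of zero-knowledge proofs [18].

**Organization.** Sect. II sets up the model and two tools. Sect. III constructs the convex program, and Sect. IV turns its solutions into messages. Sect. V proves the lower bounds, and Sect. VI lists what remains open.

## II. Preliminaries

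As in [1], we identify $D$ with the pair $(X,Y)$. An instance is a rational table $p(x,y)$ on $\mathcal X\times\mathcal Y$ with positive marginals and support $\mathcal D$. A *mechanism* is a conditional distribution $p(m|x,y)$ on a finite message set. It is *blind* if it depends only on $x$. Restricting to blind mechanisms gives the privacy funnel.

**Notation.** Logarithms are natural, $D_{KL}$ is relative entropy, and $[K]=\{1,\dots,K\}$. The input length $n$ counts the bits of the table and of the rational budget $\lambda$ or weight $\beta$. We put $\Gamma_0=1$. Then $0<\Gamma_\beta\le 1$, and $\Gamma_\beta\to1$ as $\beta\to0$.

**Tradeoff between objectives.** The frontier is
$$\Phi(\lambda)=\inf\{H(X|M): I(M;Y)\le\lambda\}.$$
The weighted penalty $\delta_P+\beta'\delta_U$ of [1] equals $\mathcal L_\beta/H(Y)$, with $\beta=\beta'H(Y)/H(X)$. Every mechanism satisfies
$$I(M;Y)+H(X|M)\ge I(M,X;Y)\ge I(X;Y).\tag{1}$$
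Thus $M=X$ minimizes $\mathcal L_\beta$ when $\beta\ge1$. It is also optimal for all our problems when $X$ and $Y$ are independent. In the algorithms we therefore assume that they are dependent. Some $|p(x,y)-p(x)p(y)|$ is then at least $2^{-2n}$, and Pinsker's inequality gives $I(X;Y)\ge2^{-4n}$.

**Definition 1.** *A mechanism* meets *the pair $(\bar A,\bar B)$ if $I(M;Y)\le\bar A$ and $I(M;Y)+H(X|M)\le\bar A+\bar B$.*

Taking a convex combination, such a mechanism has $\mathcal L_\beta\le\bar A+\beta\bar B$ for $0\le\beta\le1$.

**Lemma 1.** *Let $R$ be a distribution on messages and let $\rho_m(x)\ge0$, with $R(m)\rho_m(x)>0$ whenever $p(m,x)>0$. Then the mechanism meets $(\bar A,\bar B)$ whenever*
$$\bar A\ge \mathbb E\ln\frac{p(M|Y)}{R(M)},\qquad \bar B\ge\mathbb E\ln\frac1{\rho_M(X)}+\sum_{m,x}R(m)\rho_m(x)-1 .$$

*Proof.* Let $\Delta=D_{KL}(p(M)\|R)\ge0$. The first expectation equals $I(M;Y)+\Delta$. Since $\ln z\le z-1$,
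$$H(X|M)-\Delta-\mathbb E\ln\frac1{\rho_M(X)}=\mathbb E\ln\frac{R(M)\rho_M(X)}{p(M,X)}\le\sum_{m,x}R(m)\rho_m(x)-1 .$$
Hence $I(M;Y)\le\bar A-\Delta$ and $H(X|M)\le\bar B+\Delta$. □

The next lemma, a version of the method of Koller and Megiddo [19], keeps our message sets small.

**Lemma 2.** *Let $Z_1,\dots,Z_T$ be independent with explicit rational laws on finite sets. Let $F_i=\prod_t\phi_{it}(Z_t)$ for $i\in[s]$, where the $\phi_{it}$ are rational tables. In polynomial time one can compute a rational distribution, on at most $s+1$ sequences from the support of $(Z_1,\dots,Z_T)$, that preserves every $\mathbb EF_i$.*

*Proof.* Suppose that a distribution on at most $s+1$ prefixes of length $t$ preserves the expectations of the $s$ partial products. Appending an independent $Z_{t+1}$ preserves the expectations of the next partial products. Together with normalization, these conditions are $s+1$ linear equations in the weights of the extended prefixes. Replace the weights by a basic nonnegative solution. The coefficients and right-hand sides have polynomial length and do not involve the earlier weights, so bit lengths stay polynomial. □

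## III. Coarsening the Message Space

Fix an integer $k\ge3$ and a rational precision $\xi\in(0,1)$. The *grid* consists of the numbers $(1+1/k)^{-i}$, $i=0,1,\dots$, down to the first one that is at most $\xi/(k|\mathcal X|)$.

**Definition 2.** *A* cell *is a pair $j=(x_j,r_j)$ of a symbol in $\mathcal X$ and a grid value. It is* heavy *if $r_j>1/k$ and* light *otherwise. A* head *is a set $C$ of at most $k$ heavy cells with distinct symbols. We write $J$ for the set of all cells, and $J_C$ for $C$ together with all light cells.*

A cell $(x,r)$ stands for a message that gives $x$ posterior probability about $r$. We merge all messages with the same heavy cells. At most $k^2$ grid values exceed $1/k$, so the number of heads is at most
$$\min\{(|\mathcal X|k^2+1)^k,\ (k^2+1)^{|\mathcal X|}\}=n^{O(k)}.\tag{2}$$

**Program P**

(Variables: nonnegative $w_C$, $w_{Cj}$, $a_{Cj}(y)$, $b_{Cj}(y)$, for heads $C$, cells $j\in J_C$ and $y\in\mathcal Y$.)

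$$\sum_Cw_C=1,\qquad w_{Cj}\le w_C,\ \text{ with equality for }j\in C,\tag{P1}$$
$$\sum_{j\in J_C}a_{Cj}(y)=w_C,\qquad p(y)\,b_{Cj}(y)\le a_{Cj}(y)\le w_{Cj},\tag{P2}$$
$$\sum_C\ \sum_{j\in J_C:\,x_j=x}b_{Cj}(y)=p(x|y)\quad\text{for all }x,y.\tag{P3}$$

A feasible point is *blind* if $b_{Cj}(y)=v_{Cj}\,p(x_j|y)$ for some numbers $v_{Cj}$. This is another linear condition. We measure a point by three quantities:
$$A=\sum_{C,j,y}p(y)b_{Cj}(y)\ln\frac{b_{Cj}(y)}{a_{Cj}(y)},\qquad \mu=\sum_{C,\ j\text{ light},\ y}p(y)b_{Cj}(y),$$
$$B=\sum_{C,j,y}p(y)b_{Cj}(y)\ln\frac1{r_j}+\sum_{C,j}r_jw_{Cj}-1 .$$
Terms of $A$ with $b_{Cj}(y)=0$ are zero. The functions $B$ and $\mu$ are affine. The function $A$ is convex, and $0\le A\le H(Y)$ by the log-sum inequality and (P2).

**Lemma 3.** *Every mechanism gives a feasible point with*
$$A\le I(M;Y),\qquad B\le\Big(1+\frac1k\Big)H(X|M)+\xi,\qquad \mu\le\frac{H(X|M)}{\ln k}.$$
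*The point is blind if the mechanism is, and it has $a=b$ if $I(M;Y)=0$.*

*Proof.* For each message $m$ of positive probability and each $x$, give $m$ the cell $(x,r)$, where $r$ is the least grid value with $r\ge p(x|m)$. A heavy cell has $p(x|m)>1/(k+1)$, so the heavy cells of $m$ form a head. When $p(m,y)=0$, let $p(\cdot|m,y)$ be an arbitrary distribution.

Let $w_C$ be the probability that the message has head $C$. Summing over the messages that have head $C$ and cell $j$, put
$$w_{Cj}=\sum_m p(m),\quad a_{Cj}(y)=\sum_m p(m)p(x_j|m,y),\quad b_{Cj}(y)=\sum_m p(m|y)p(x_j|m,y).$$
Constraints (P1)–(P3) follow directly, using $p(y)p(m|y)\le p(m)$. The log-sum inequality gives $A\le I(M;Y)$. Independence of $M$ and $Y$ gives $a=b$. For a blind mechanism, $p(m|y)p(x|m,y)=p(m|x)p(x|y)$, so the point is blind.

The quantity $B$ is the average over $m$ of $\sum_x[s\ln(1/r)+r-s]$, where $s=p(x|m)$ and $(x,r)$ is its cell. If $r$ is the least value of the grid, the summand is at most $s\ln(1/s)+\xi/|\mathcal X|$. Otherwise $u=\ln(r/s)$ satisfies $0\le u\le\min\{1/k,\ln(1/s)\}$, and the summand is
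$$s\ln\frac1s+s(e^u-1-u)\le s\ln\frac1s+su^2\le\Big(1+\frac1k\Big)s\ln\frac1s .$$
Finally, $\mu\le\Pr[p(X|M)\le1/k]\le H(X|M)/\ln k$ by Markov's inequality. □

## IV. Computing Near-Optimal Messages

We now convert feasible points back into mechanisms. Up to the precision $\xi$, the conversion loses nothing on heavy cells and a constant per unit of light mass. By Lemma 3, this loss is small relative to the optimum.

Throughout, we omit heads with $w_C=0$ and cells with $w_{Cj}=0$. By (P2), their variables $a$ and $b$ vanish.

**Lemma 4.** *Let $\beta\in[0,1)$ be rational and $\theta=1-\beta$. From a rational feasible point one can compute a rational mechanism that meets*
$$\Big(A+\mu\big(\ln\tfrac1\theta-\beta+\tfrac\beta k\big),\ \ B+\mu(1+\ln\theta)+2\xi\Big).$$
*The time is polynomial in $k$ and the bit lengths of the instance, the point, $\beta$ and $\xi$.*

*Proof.* Put $\kappa=1/(k|J|)$, and choose a polynomially bounded $T$ with $(1-\kappa)^T\ln\frac{|\mathcal X|}{\theta\xi}\le\xi$. A message will consist of a head and a list of $T$ proposed cells.

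*A reference experiment.* Fix $C$. Draw $z_1,\dots,z_T$ independently, each equal to $j\in J_C$ with probability $\theta\kappa w_{Cj}/w_C$ and blank otherwise. Given $y$, scan the list and accept an entry $j$ with probability $a_{Cj}(y)/w_{Cj}$. Report the first accepted cell and its position $t$. If nothing is accepted, report $t=\infty$ and a cell drawn with probabilities $a_{Cj}(y)/w_C$. Let $Q(j,t|C,z,y)$ be the law of the report.

By (P2), each step accepts with probability $\theta\kappa$, whatever $y$ is. Therefore
$$\mathbb E_z\,Q(j,t|C,z,y)=\pi_t\,a_{Cj}(y)/w_C,\tag{3}$$
where $\pi$ is the geometric law on $\{1,2,\dots\}$ with parameter $\theta\kappa$, with all values above $T$ merged into $\infty$.

Each $Q(j,t|C,z,y)$ is a product of functions of the individual entries of $z$, and so is each indicator $\mathbf 1[z_t=j]$. Lemma 2 gives a law $R_C$ of polynomial support that preserves all their expectations. Put $R(C,z)=w_CR_C(z)$.

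*The mechanism.* For heavy $j$ let $\pi^j=\pi$. For light $j$ let $\pi^j$ be the geometric law with parameter $\kappa$, truncated in the same way. With $0/0=0$, define
$$P(y,C,z,j,t)=p(y)\,R(C,z)\,Q(j,t|C,z,y)\,\frac{b_{Cj}(y)}{a_{Cj}(y)}\,\frac{\pi^j_t}{\pi_t}.$$
By (3), summing over $z$ gives $p(y)b_{Cj}(y)\pi^j_t$. By (P3), $P$ is a probability distribution under which $(x_j,y)$ has law $p$. Setting $X=x_j$ and $M=(C,z)$ therefore defines a mechanism, and its table can be computed exactly.

*Leakage.* The divergence between the two untruncated geometric laws is
$$\ln\frac1\theta+\frac{1-\kappa}\kappa\ln\frac{1-\kappa}{1-\theta\kappa}\le\ln\frac1\theta-\beta(1-\kappa),$$
and truncation cannot increase it. By data processing,
$$\mathbb E\ln\frac{p(M|Y)}{R(M)}\le D_{KL}(P\,\|\,pRQ)\le A+\mu\Big(\ln\frac1\theta-\beta+\frac\beta k\Big).$$

*Uncertainty.* Define
$$\rho_{C,z}(x)=\frac{\xi}{|\mathcal X|}+\sum_{j\in C:\,x_j=x}r_j+\sum_{t:\ z_t\text{ light},\ x_{z_t}=x}\frac{r_{z_t}(1-\kappa)^{t-1}}\theta .$$
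Since $R_C$ preserves the law of each $z_t$, we have $\sum_{m,x}R(m)\rho_m(x)\le\xi+\sum_{C,j}r_jw_{Cj}$. When the report is $(j,t)$, the difference $\ln(1/\rho_M(X))-\ln(1/r_j)$ is at most

- $0$, if $j$ is heavy;
- $\ln\theta+(t-1)\ln\frac1{1-\kappa}$, if $j$ is light and $t\le T$;
- $\ln\theta+\ln\frac{|\mathcal X|}{\theta\xi}$, if $j$ is light and $t=\infty$.

For light $j$, the average under $\pi^j$ is at most $\ln\theta+\frac{1-\kappa}\kappa\ln\frac1{1-\kappa}+\xi\le\ln\theta+1+\xi$. Lemma 1 completes the proof. □

The acceptance step above looks at $y$. A blind mechanism needs a different construction, which pays for light cells in leakage.

**Lemma 5.** *From a rational blind feasible point one can compute, in polynomial time, a rational blind mechanism that meets $(A+\mu\ln2,\ B)$.*

*Proof.* For each $C$, take independent bits $z_j$, $j\in J_C$, with means $w_{Cj}/w_C$. By Lemma 2, replace their law by a pairwise independent law $R_C$ with the same means and polynomial support. Put $R(C,z)=w_CR_C(z)$ and
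$$P(y,C,z,j)=p(y)R(C,z)\,z_j\,b_{Cj}(y)/w_{Cj}.$$
Summing over $z$ gives $p(y)b_{Cj}(y)$. Thus $X=x_j$ and $M=(C,z)$ define a mechanism. It is blind, because
$$p(C,z|x,y)=R(C,z)\sum_{j:\,x_j=x}z_jv_{Cj}/w_{Cj}.$$

Let $G=\sum_jz_ja_{Cj}(y)/w_{Cj}$. Define $Q(j|C,z,y)=z_ja_{Cj}(y)/(w_{Cj}G)$, taking any distribution when $G=0$. Data processing gives
$$\mathbb E\ln\frac{p(M|Y)}{R(M)}\le D_{KL}(P\,\|\,pRQ)=A+\mathbb E\ln G.$$
Under $P$, given $(y,C,j)$, the vector $z$ has law $R_C(\cdot|z_j=1)$. By pairwise independence and (P2),
$$\mathbb E[G\,|\,y,C,j]=1+\Big(1-\frac{w_{Cj}}{w_C}\Big)\frac{a_{Cj}(y)}{w_{Cj}}.$$
This equals 1 for heavy $j$ and is at most 2 for light $j$. Jensen's inequality gives $\mathbb E\ln G\le\mu\ln2$. Now apply Lemma 1 with $\rho_{C,z}(x)=\sum_{j:\,x_j=x}z_jr_j$. □

**Algorithm 1** Approximating the frontier (budget $\lambda\ge0$, accuracy $\epsilon$)

1. Choose an integer $k$ between $e^{1+1/\epsilon}+8/\epsilon^2$ and twice that number. Put $\xi=\epsilon^22^{-c_0n}$, where $c_0$ is a large absolute constant.
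2. Minimize $B+\mu$ over **P** subject to $A\le\lambda$, allowing error $\xi$ in the objective and in this inequality. If $\lambda=0$, impose $a=b$ instead.
3. Apply Lemma 4 with $\beta=0$.
4. If $\lambda>0$ and $H(X|M)$ exceeds $\bar H=\max\{0,B+\mu+2\xi\}$, append $X$ to the message with independent probability $1-\bar H/H(X|M)$.
5. Reweight the messages so that at most $|\mathcal D|+2$ are used.
6. If $\lambda>0$, erase the message with a small independent probability to cancel the numerical error in the leakage.

**Theorem 1.** *Let $\epsilon\in(0,1]$ be rational. For each of the following tasks, a deterministic algorithm outputs a rational mechanism with at most $|\mathcal D|+3$ messages.*

*a) Given $\lambda\ge0$, achieve*
$$I(M;Y)\le\lambda,\qquad H(X|M)\le(1+\epsilon)\Phi(\lambda)+2^{-n},$$
*in time $n^{O(e^{1/\epsilon})}$. The term $2^{-n}$ can be omitted if $\lambda=0$ or $\lambda\le I(X;Y)-2^{-n}$.*

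*b) Given $\beta\in(0,1)$, minimize $\mathcal L_\beta$ within a factor $1+\epsilon$, in time $n^{O(e^{\Gamma_\beta/\epsilon}+\epsilon^{-2})}$.*

*c) Given $\beta\in(0,1)$, minimize $\mathcal L_\beta$ over blind mechanisms within a factor $1+\epsilon$, in time $n^{O(e^{1/(\beta\epsilon)})}$.*

*Proof.* We round $\xi$ down to a power of two. By (2), **P** is an explicit rational polytope of size $n^{O(k)}$. The function $A$ is convex, lies in $[0,n]$, and can be evaluated efficiently to any precision. The constant message gives a known feasible point with $A=0$. Hence the region $A\le\lambda+\xi$ contains a copy of the polytope shrunk by the factor $\xi/n$.

The ellipsoid method [20], run in the affine hull, therefore solves each of our programs to accuracy $\xi$ in time $n^{O(k)}$. It returns a rational point that satisfies the linear constraints exactly.

In step 5 we keep the posteriors $p(x,y|m)$ and change only their weights. We require the mixture to equal $p$. We also preserve the averages of rational $\xi$-approximations to $D_{KL}(p(Y|m)\|p(Y))$ and $H(X|M=m)$. A basic solution has at most $|\mathcal D|+2$ positive weights, and each penalty changes by at most $2\xi$. Perfect privacy and blindness are properties of the posteriors, so they are preserved exactly.

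For $\beta\in[0,1)$ and $k\ge e^{1+\Gamma_\beta/\epsilon}+8/\epsilon^2$ we have
$$\frac2k+\frac{\Gamma_\beta}{\ln k}\le\frac{\epsilon^2}4+\frac\epsilon{1+\epsilon}\le\epsilon-\frac{\epsilon^2}4=:\epsilon'.\tag{4}$$

a) By Lemma 3 and (4), $\bar H\le(1+\epsilon')\Phi(\lambda)+O(\xi)$. By Lemma 4, the mechanism of step 3 meets $(A,\bar H)$. If $\lambda=0$ then $A=0$, so this mechanism is perfectly private and has $H(X|M)\le\bar H$.

Suppose $\lambda>0$, so that $\lambda\ge2^{-n}$. Appending $X$ with probability $\tau$ lowers $H(X|M)$ by $\tau H(X|M)$. It raises the leakage by $\tau I(X;Y|M)\le\tau H(X|M)$. By Definition 1, step 4 thus yields $H(X|M)\le\bar H$ and $I(M;Y)\le A$.

We perform step 4 with a rational $\tau$ for which $\tau H(X|M)$ is within $\xi$ of its ideal value. After step 5, the leakage is at most $\lambda+c_1\xi$ for an absolute constant $c_1$. Erasing with probability $c_1\xi/\lambda$ brings it to at most $\lambda$, and raises $H(X|M)$ by $O(n2^n\xi)$.

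For large $c_0$, the total additive error is at most $\epsilon^22^{-5n}/8$. In the two special cases, (1) gives $\Phi(\lambda)\ge2^{-4n}$, so the slack $\epsilon-\epsilon'$ absorbs this error.

b) Choose $k$ as in (4), within a factor two of the bound. Minimize $A+\beta B+\beta(\Gamma_\beta+1/k)\mu$ over **P**, apply Lemma 4 with the given $\beta$, and perform step 5. Since
$$\Big(\ln\frac1\theta-\beta+\frac\beta k\Big)+\beta(1+\ln\theta)=\beta\Big(\Gamma_\beta+\frac1k\Big),$$
the resulting $\mathcal L_\beta$ exceeds the program's value by at most $O(\xi)$. By Lemma 3 and (4), it is at most $(1+\epsilon')\inf\mathcal L_\beta+O(\xi)$. By (1), $\inf\mathcal L_\beta\ge\beta I(X;Y)\ge2^{-5n}$, so the additive error is again absorbed.

c) Take $k$ between $e^{1+1/(\beta\epsilon)}$ and twice that number. Minimize $A+\beta B+\mu\ln2$ over blind points, apply Lemma 5, and perform step 5. By Lemma 3, the ratio is at most
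$$1+\frac1k+\frac{\ln2}{\beta\ln k}\le1+0.84\,\epsilon,$$
apart from an additive $O(\xi)$ that is absorbed as in b). □

## V. Bounding the Running Time from Below

Gap-ETH [21], [22] asserts the following for some $\sigma_0>0$. No algorithm running in time $O(2^{\sigma_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\sigma_0N$ clauses. By the linear-size reduction of [23], we may assume that each variable occurs a bounded number of times. Our reductions are deterministic, so the randomized form of the hypothesis gives the same bounds for randomized algorithms.

We first arrange that large parts of a random solution have a known distribution. A *system* consists of $N$ constraints, each satisfiable on its own and involving at most five variables with domains of size at most five. It comes with a *conflict graph* on the constraints, of maximum degree at most $d$, in which any two constraints that share a variable are adjacent.

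**Lemma 6.** *Under Gap-ETH there are constants $d$ and $\sigma>0$ such that no $O(2^{\sigma N})$-time algorithm distinguishes the following two kinds of system.*

*YES: There is a random satisfying assignment whose restriction to the variables of any conflict-free set of constraints is uniform over the assignments satisfying that set.*

*NO: Every assignment violates at least $\sigma N$ constraints.*

*Proof.* Write the formula as disequations over $\mathbb F_5$. Each variable must differ from 2, 3 and 4, and the sum of the literals in each clause must differ from 0. We may assume that a clause uses distinct variables. Each disequation $e$ then reads $L_e(z)\ne c_e$, where $L_e$ is a nonzero linear form in at most three variables.

Replace $z$ by two vectors $z',z''$. For each $e$, introduce variables $s_e\in\mathbb F_5\setminus\{0\}$ and $o'_e,o''_e\in\mathbb F_5$, with the three constraints
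$$o'_e=s_e(L_e(z')-c_e),\qquad o''_e=s_eL_e(z''),\qquad o'_e+o''_e\ne0 .$$
Two distinct constraints conflict if their disequations coincide or share a variable. The size is linear and the degree is bounded.

If the three constraints of $e$ hold, then $z'+z''$ satisfies $e$. An assignment that violates $v$ constraints therefore gives a Boolean assignment that violates $O(v)$ clauses. This proves the NO case.

Given a solution $z$, choose $z'$ and all $s_e$ independently and uniformly, put $z''=z-z'$, and compute $o'_e$ and $o''_e$. The variables of each of the first two constraints are uniform over its satisfying assignments. For the third, $o'_e$ is uniform and independent of $s_e$, while $o'_e+o''_e=s_e(L_e(z)-c_e)$ is uniform and nonzero. So the same holds there. Constraints in a conflict-free set depend on disjoint sets of random choices, and hence their values are independent. □

**Blocks.** Fix constants $\alpha\in(0,1/3]$ and $K$, a power of two, and let $h=\lceil K^\alpha\rceil$. Give each constraint a *type* in $[K]^h$ so that:

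- **(T1)** each type is given to at most $2N/K^h$ constraints;
- **(T2)** each ordered pair of types is given to at most $2dN/K^{2h}$ ordered conflicting pairs.

For 4-wise independent uniform types, each of these counts has mean at most half its bound and variance $O(d^2N)$. By Chebyshev's inequality, all the bounds hold with positive probability once $N$ is large. Searching a polynomial-size sample space finds suitable types.

Discard a constraint if its type shares a letter with the type of a conflicting constraint. By (T2), at most $2dNh^2/K$ are discarded. *Block* $u\in[K]$ consists of the retained constraints whose type contains $u$. It is conflict-free, and by (T1) it has at most $2Nh/K$ constraints. Let $V_u$ be its set of variables, and let $\Omega_u$ be its nonempty set of satisfying assignments, which we call *labels*.

**The distribution.** Fix a power of two $t\ge2$ and an integer $s\ge2$. Let $Y=(\mathbf u,g)$, where $\mathbf u$ is uniform in $[K]^t$. Given $\mathbf u$, the function $g$ is drawn from an $s$-wise independent family with uniform values in $[t]$, defined on the assignments to $V_{\mathbf u}=\bigcap_iV_{u_i}$.

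The symbols of $\mathcal X$ are the pairs $x=(u,\omega)$ with $\omega\in\Omega_u$. We say that $x$ *covers* $y$ if, for some $i$, we have $u_i=u$ and $g(\omega|_{V_{\mathbf u}})=i$. Each symbol covers probability exactly $1/K$. Put
$$p(x|y)=\mathbf 1[x\text{ covers }y]\,/\,|\Omega_u|.\tag{5}$$

The next lemma shows that (5) is a conditional distribution for YES systems. If it is not one, the reduction answers NO at once. Using polynomials of degree less than $s$ over a binary field for $g$, the instance has length and construction time
$$2^{O(sNK^{\alpha-1})}\tag{6}$$
for all sufficiently large $N$, with an absolute implied constant.

**Lemma 7.** *For a YES system, (5) is a conditional distribution, and some blind mechanism has $I(M;Y)=0$ and $H(X|M)=\ln K$.*

*Proof.* Let $M$ be the random satisfying assignment, drawn independently of $Y$. Put $i=g(M|_{V_{\mathbf u}})$ and $X=(u_i,M|_{V_{u_i}})$. For $x=(u,\omega)$, the joint law is
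$$p(m,x,y)=p(m)\,\mathbf 1[m|_{V_u}=\omega]\cdot p(y)\,\mathbf 1[x\text{ covers }y].$$
Since $M|_{V_u}$ is uniform on $\Omega_u$, summing over $m$ gives (5). The factorization shows that $M$ and $Y$ are independent given $X$, so the mechanism is blind. Given $M$, the symbol $X$ is uniform over $K$ values. □

For NO systems we need an agreement theorem for our blocks. Its proof follows the approach of [15], [16] and uses dependent random choice [24].

**Lemma 8.** *Let $K$ be large in terms of $d,\sigma,t,\alpha$. For a NO system and any labels $\omega_u\in\Omega_u$, the probability over $\mathbf u$ that $\omega_{u_1}$ and $\omega_{u_2}$ agree on $V_{\mathbf u}$ is less than $K^{-\alpha/3}$.*

*Proof.* Suppose that the probability is at least $\delta=K^{-\alpha/3}$. Put $\gamma=\sigma/(4d)$ and $\eta=\gamma\delta^2/8$. Call $u,v$ *linked* if the agreement probability given $(u_1,u_2)=(u,v)$ is at least $\delta/2$. This relation is symmetric and holds for at least a $\delta/2$ fraction of ordered pairs. Call $u,v$ *close* if at least $\eta K$ blocks are linked to both.

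Let $U$ be the set of blocks linked to a uniformly random block, and let $F$ count the pairs in $U^2$ that are not close. Then $\mathbb E|U|^2\ge\delta^2K^2/4$ and $\mathbb EF\le\eta K^2$. Some choice of $U$ therefore has $|U|^2-F/\gamma\ge\delta^2K^2/8$. Fix it. Then $|U|\ge\delta K/3$ and $F\le\gamma|U|^2$.

Call a type *rich* if it contains:

1. a letter in $U$;
2. for each linked pair $u,v$, letters $u_3,\dots,u_t$ such that $\omega_u$ and $\omega_v$ agree on $V_{(u,v,u_3,\dots,u_t)}$;
3. for each close pair, a letter linked to both of its members.

Splitting a uniform type into disjoint groups of letters for item 2, we see that it fails to be rich with probability at most
$$(1-\delta/3)^h+K^2(1-\delta/2)^{\lfloor h/t\rfloor}+K^2(1-\eta)^h .$$
This tends to zero as $K\to\infty$, as does $h^2/K$. By (T1), for large $K$ all but $\sigma N/4$ constraints are retained and have rich types.

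Let $\zeta$ be a variable of such a constraint. It belongs to $V_w$ for every letter $w$ of the constraint's type. By item 2, any two linked blocks that contain $\zeta$ give it the same value. By item 3, the same then holds for any two close blocks that contain $\zeta$.

For each such constraint $e$, let $u(e)$ be the first letter of its type that lies in $U$, and assign the variables of $e$ according to $\omega_{u(e)}$. For two independent uniform types that both meet $U$, these first letters are independent and uniform on $U$. By (T2), at most $2d\gamma N=\sigma N/2$ ordered conflicting pairs $(e,e')$ have $u(e),u(e')$ not close. Remove the first member of each such pair.

The remaining local assignments agree on all shared variables. Together they satisfy all but $3\sigma N/4$ constraints, a contradiction. □

**Lemma 9.** *For every $\delta\in(0,1)$ there are $t,s$ with the following property for each $\alpha$ and all sufficiently large $K$. For a NO system, every set of $\nu K$ symbols covers probability at most $1-e^{-\nu}+\delta$.*

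*Proof.* We may assume $\nu\le\nu_0=\ln(1/\delta)$. Choose $t$ so that $(1-1/t)^{t\nu}\ge e^{-\nu}-\delta/3$ on $[0,\nu_0]$. Put $\Lambda=\lceil3t\nu_0/\delta\rceil$ and $s=t\Lambda$.

The set of symbols gives each block $u$ a list of $\ell_u$ labels, with average length $\nu$. The probability that some $\ell_{u_i}$ exceeds $\Lambda$ is at most $\delta/3$.

Say that $\mathbf u$ has a *collision* if its lists all have length at most $\Lambda$, and two lists in different positions contain labels that agree on $V_{\mathbf u}$. Choose a random label from each nonempty list, label the other blocks arbitrarily, and apply Lemma 8. This shows that a collision has probability at most $t^2\Lambda^2K^{-\alpha/3}$, which is at most $\delta/3$ for large $K$.

Outside these two events, the restrictions of the $t$ lists to $V_{\mathbf u}$ form disjoint sets of total size at most $s$. The point $y$ is uncovered exactly when, for every $i$, the function $g$ avoids the value $i$ on the $i$-th set. This has probability at least $(1-1/t)^{\sum_i\ell_{u_i}}$. By Jensen's inequality, the uncovered probability is at least $(1-1/t)^{t\nu}-2\delta/3\ge e^{-\nu}-\delta$. □

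**Lemma 10.** *Under the conclusion of Lemma 9, for every $\beta\in(0,1)$, every mechanism has*
$$\mathcal L_\beta\ge\beta(\ln K+\Gamma_\beta)-\frac\delta{1-\beta}.$$

*Proof.* Fix a message $m$ and put $G(y)=K\max\{p(x|m):x\text{ covers }y\}$. Since $X$ always covers $Y$, Jensen's inequality gives
$$D_{KL}(p(Y|m)\|p(Y))+\beta H(X|M=m)\ge\beta\ln K-\ln\sum_yp(y)G(y)^\beta.\tag{7}$$

Let $\nu(z)=|\{x:Kp(x|m)>z\}|/K$, so that $\int_0^\infty\nu(z)\,dz=1$. Under $p(Y)$, the event $G>z$ has probability at most $\min\{\nu(z),\,1-e^{-\nu(z)}+\delta\}$.

Put $\theta=1-\beta$ and $\psi(z)=(\theta z)^\theta$. For $z\ge1/\theta$ we use $\nu\le\psi\nu$. For $z<1/\theta$ we use the tangent bound $1-e^{-\nu}\le\psi\nu+1-\psi+\psi\ln\psi$. Then
$$\begin{aligned}\sum_yp(y)G(y)^\beta&\le\int_0^\infty\beta z^{\beta-1}\psi\nu\,dz+\int_0^{1/\theta}\beta z^{\beta-1}(1-\psi+\psi\ln\psi+\delta)\,dz\\&=\beta\theta^\theta+\theta^{-\beta}(\theta^2+\delta)=\theta^\theta(1+\delta/\theta).\end{aligned}$$
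Substitute this into (7), use $-\theta\ln\theta=\beta\Gamma_\beta$, and average over $m$. □

Below, an algorithm *achieves ratio* $\varrho$ if it outputs either a number between the optimum and $\varrho$ times the optimum, or an explicit feasible mechanism with such a cost.

**Theorem 2.** *Assume Gap-ETH.*

*a) For every $c<1$ and every sufficiently small fixed $\epsilon>0$, no algorithm achieves ratio $1+\epsilon$ for $\Phi(0)$ in time $O(n^{e^{c/\epsilon}})$.*

*b) For every fixed rational $\beta\in(0,1)$ and every $c<\Gamma_\beta$, the same holds for minimizing $\mathcal L_\beta$, whether over all mechanisms or over blind ones.*

*c) No polynomial-time algorithm achieves ratio $1.1$ for minimizing $H(X|M)$ over blind mechanisms with $I(M;Y)=0$.*

*Proof.* The cost of an explicit mechanism can be evaluated to any fixed accuracy in polynomial time. All the gaps below are strict, so either form of output distinguishes the two cases. We begin with b), which implies a).

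b) We may assume $c>0$. Choose $c<c'<c''<\Gamma_\beta$, and choose $\alpha$ with $(1-\alpha)c'>c$. Choose $\delta$ so that the bound in Lemma 10 is at least $\beta(\ln K+c'')$, and take $t,s$ from Lemma 9. None of these choices depends on $\epsilon$.

Let $K$ be the largest power of two not exceeding $e^{c'/\epsilon}$. For small $\epsilon$, it is large enough for Lemma 9. In either model, YES systems give optimum at most $\beta\ln K$. NO systems give optimum at least
$$\beta(\ln K+c'')>(1+\epsilon)\beta\ln K .$$
By (6), the assumed algorithm distinguishes them in time $2^{O(sNK^{\alpha-1}e^{c/\epsilon})}$. Since $K^{\alpha-1}e^{c/\epsilon}\to0$ as $\epsilon\to0$, this contradicts Lemma 6 for every sufficiently small $\epsilon$.

a) Choose $\beta$ with $\Gamma_\beta>c$ and use the same instances. YES systems have $\Phi(0)\le\ln K$. NO systems have $\Phi(0)\ge\inf\mathcal L_\beta/\beta\ge\ln K+c''$.

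c) Take $t=s=2$ and $\alpha=1/3$. Consider a NO system and a posterior $q=p(X|m)$ of a blind, perfectly private mechanism. By (5), $p(y|x)=Kp(y)\mathbf 1[x\text{ covers }y]$. Perfect privacy therefore says that the symbols covering any given $y$ have $q$-probability exactly $1/K$.

Taking $\mathbf u=(u,u)$ shows that every block has probability $1/K$. Let $q_u$ be the conditional law of its label. For $u\ne v$, let $q'_u,q'_v$ be the laws of the restrictions to $V_u\cap V_v$. Taking $\mathbf u=(u,v)$ gives
$$\sum_\omega\big(q'_u(\omega)-q'_v(\omega)\big)\mathbf 1[g(\omega)=1]=0$$
for every $g$ in the family. By pairwise independence, the variance of this sum is $\frac14\|q'_u-q'_v\|_2^2$. Hence $q'_u=q'_v$.

Now draw the labels $\omega_u\sim q_u$ independently. Any two blocks $u,v$ agree on $V_u\cap V_v$ with probability at least $\sum_\omega q_u(\omega)^2\ge e^{-H(q_u)}$. Lemma 8 and Jensen's inequality give
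$$K^{-1/9}>\exp\Big(-\frac1K\sum_uH(q_u)\Big)=Ke^{-H(q)}.$$
Thus $H(X|M)\ge\frac{10}9\ln K$, whereas YES systems admit $\ln K$ by Lemma 7. A polynomial-time algorithm with ratio $1.1$ would distinguish the two cases in time $2^{O(NK^{-2/3})}$. For large $K$ this contradicts Lemma 6. □

## VI. Discussion

The exponential message space of [1] can be avoided at any fixed relative accuracy. Under Gap-ETH, Theorems 1 and 2 determine the best degree of the running time: it is $\exp((1+o(1))/\epsilon)$ for perfect privacy, and $\exp((\Gamma_\beta+o(1))/\epsilon)$ at a fixed weight $\beta$. In particular, no scheme runs in time $F(\epsilon)\,n^{O(1)}$ for any function $F$.

**Access to the blacklist.** Under the same hypothesis, it matters computationally whether the provider can evaluate $Y$. Perfect privacy admits an approximation scheme when it can, and admits none when it cannot. For the weighted privacy funnel, our upper and lower bounds on the degree are both $\exp(\Theta(1/\epsilon))$ at fixed $\beta$, but their constants differ.

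**Channel simulation.** A perfectly private message can be refined, without increasing $H(X|M)$, so that $X$ is a function of $(M,Y)$: apply the functional representation lemma conditionally on $M$. Our perfect privacy results therefore also give an approximation scheme, and a matching Gap-ETH lower bound, for the least conditional entropy of a functional representation in the sense of [6].

**Other objectives.** We have not determined the best ratio for maximizing $I(M;X)$ itself, which matters when very little can be revealed. Our algorithms also require the provider to know $X$, so they do not cover the information bottleneck.
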